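# Reproducibility Implies Validity for Cross-Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-prediction, due to Zrnic and Candès, uses one labeled dataset both to train a model and to correct its predictions on unlabeled data. Its guarantee assumes that the trained models are stable, which is a statement about datasets the analyst never sees. What the analyst can see is whether the answer changes when the folds are redrawn. We show that this is enough. For any fixed number $K\ge3$ of folds and any learner with bounded predictions, two runs on the same data agree to first order if and only if the stability assumption holds. The implication also holds one dataset at a time: without any stability assumption, the probability that sufficiently many runs agree while the usual interval misses is at most the nominal level, up to an arbitrarily small slack. Finally, a sharp finite-sample inequality bounds the error of the usual oracle approximation by about $K$ times the variance across runs.

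## 1 Introduction

Predicted labels are cheap and measured labels are expensive. Prediction-powered inference [1] combines the two, using the measurements to remove the bias of the predictions. When no trained model is available, cross-prediction [16] splits the labeled data into $K$ folds, trains $K$ models, and corrects each model on the fold it did not see.

Zrnic and Candès use the word *stable* for two different things. The first is the hypothesis of their central limit theorem: models trained on independent datasets should make nearly the same predictions. They note that this is hard to verify. The second is a finding of their experiments: the intervals vary less than those obtained by data splitting, which depend more on an arbitrary split. We isolate the second property by fixing the data and redrawing the folds, and we call it *reproducibility*.

Stable models clearly give reproducible answers. We ask about the converse: **if the answer does not depend on the folds, is the confidence interval valid?**

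There are good reasons to expect not. Reproducibility concerns one dataset, whereas coverage concerns all of them. The answer is a single number, whereas stability concerns an entire function. And any deterministic procedure is perfectly reproducible, however badly it overfits.

For cross-prediction the answer is nevertheless yes. Theorem 1 gives a finite-sample version in mean square, with the optimal constant. Theorem 2 shows that, for bounded predictions, the two kinds of stability are equivalent. Theorem 3, the main result, shows that it suffices for the runs to agree on the dataset at hand. The check uses only the reported estimates, and the interval is left unchanged.

The spread across runs is usually treated as noise to be averaged away. These results show that it also carries evidence about coverage, so it is worth reporting. Our contribution is theoretical. In particular, Theorem 3 does not give explicit constants, and Section 6 shows that the number of runs it requires must grow exponentially in $K$.

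## 2 Problem setup

We observe i.i.d. labeled points $Z_i=(X_i,Y_i)$, $i\in[n]$, and independent unlabeled features $\tilde X_1,\dots,\tilde X_N$ from the same distribution, with $N\ge n$. Until Section 5 the target is $\theta^*=\mathbb E[Y]$. The distribution and the learner may change with $n$.

A *run* draws a uniformly random partition of $[n]$ into folds $I_1,\dots,I_K$ of size $h=n/K$, and trains $f^{(j)}$ on the $m=n-h$ points outside $I_j$. Each fit uses an independent seed and receives its training points in an independent random order. For a symmetric learner this shuffle changes nothing. The run returns

$$\hat\theta^+=\frac1{KN}\sum_{j=1}^K\sum_{i=1}^N f^{(j)}(\tilde X_i)-\frac1n\sum_{j=1}^K\sum_{i\in I_j}\big(f^{(j)}(X_i)-Y_i\big)$$

and the interval

$$\mathcal C^+_\alpha=\Big(\hat\theta^+\pm z_{1-\alpha/2}\sqrt{\hat\sigma_\Delta^2/n+\hat\sigma^2/N}\Big).$$

Here $\hat\sigma^2_\Delta$ is the average within-fold empirical variance of $f^{(j)}(X_i)-Y_i$, and $\hat\sigma^2$ is the empirical variance of $K^{-1}\sum_jf^{(j)}$ on the unlabeled data. We write $\hat\theta^+_1,\hat\theta^+_2,\dots$ for independent runs on the same data.

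For a possibly random function $g$, let $\|g\|^2$ be the variance of $g(X)$ over a fresh $X$, with $g$ held fixed. Define the average model, the instability, and the oracle estimator by

$$\bar f(x)=\mathbb E[f^{(1)}(x)],\qquad \delta^2=\mathbb E\|f^{(1)}-\bar f\|^2,\qquad \bar\theta=\frac1N\sum_{i=1}^N\bar f(\tilde X_i)-\frac1n\sum_{i=1}^n\big(\bar f(X_i)-Y_i\big).$$

**Assumption 1** (Zrnic and Candès [16]). The predictions are *stable* if $\sqrt K\,\mathbb E\|f^{(1)}-\bar f\|\to0$.

For fixed $K$ and bounded predictions, this says $\delta\to0$. It is used in [16] to show that $\hat\theta^+$ is asymptotically equivalent to $\bar\theta$, which is a sum of independent terms.

### 2.1 Related work

**Central limit theorems for cross-fitting.** Bayle et al. [3], Austern and Zhou [2], and Fava [8] derive normality from stability or convergence of the fitted models. Fava [9] permits non-convergent models under a locality condition and adjusts the variance. These are all conditions on the learner's behavior across datasets. We prove a converse, and a guarantee whose condition is an observed event.

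**Randomness from sample splitting.** Chernozhukov et al. [5] add the spread across splits to the standard error. Ritzwoller and Romano [14] and Williams and Schuler [15] reduce this spread by aggregation, and O'Connell and Speiser [13] study it as a component of the variance of cross-validation. To our knowledge, it has not been shown that a small spread implies coverage.

**Worst-case learners.** The closest work is that of Du et al. [6]. They find the largest possible ratio of the mean squared error of cross-validation to its naive estimate, and they also consider estimating the error from additional fits. Our Theorem 1 applies their orthogonal expansion and counting variable to a different pair of quantities. They further show that their variance bound does not deliver coverage: at small levels, a universally valid interval must be widened by about $\sqrt K$. Theorem 3 shows that no widening is needed when enough runs agree.

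**Testing stability.** Kim and Barber [11] and Luo and Barber [12] show that algorithmic stability essentially cannot be certified from limited data. Theorem 3 is compatible with this, because it controls the error of the interval without certifying Assumption 1.

## 3 Split variance

We begin with a statement in mean square. Define the *split variance*

$$v=\mathbb E\big[\operatorname{Var}(\hat\theta^+\mid\text{data})\big]=\tfrac12\,\mathbb E(\hat\theta_1^+-\hat\theta^+_2)^2 .$$

Following [6], mark $s$ of the $n$ indices and let $\nu_s$ be the number of folds in a random partition that contain exactly one marked index. Put

$$\kappa=\max_{2\le s\le m+1}\frac{\mathbb E[\nu_s^2]}{\operatorname{Var}(\nu_s)}.$$

**Theorem 1** (Split variance controls the oracle error). *Suppose that labels and predictions are square integrable and that $\kappa<\infty$. For every learner,*

$$v\;\le\;\mathbb E(\hat\theta^+-\bar\theta)^2\;=\;\operatorname{Var}(\hat\theta^+)-\operatorname{Var}(\bar\theta)\;\le\;\kappa v+\frac{\delta^2}N .$$

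*No smaller constant than $\kappa$ works for all learners and all $N$. If $K\ge10$ and $h\ge10$, then*

$$\kappa=\frac{n-1}{h-1}\le\frac{10}{9}K.$$

Thus, when unlabeled data are plentiful, at least a fraction of about $1/K$ of any excess variance shows up as disagreement between runs.

**Corollary 1.** *Suppose that $K,h\ge10$, $nKv\to0$ and $n\delta^2/N\to0$. Then $\sqrt n(\hat\theta^+-\bar\theta)\to0$ in mean square, so $\sqrt n(\hat\theta^+-\theta^*)$ inherits any limiting distribution of $\sqrt n(\bar\theta-\theta^*)$.*

Here $K$ may grow as fast as $n/10$.

## 4 Inference for the mean

Theorem 1 leaves two questions open. It does not say that the models are stable, since their fluctuations could cancel across folds. It also concerns an average over datasets, whereas the analyst has only one. We take these in turn.

**Theorem 2** (The two kinds of stability coincide). *Fix $K\ge3$, and suppose that labels and predictions lie in $[0,1]$. As $n\to\infty$, the following are equivalent.*

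1. *The predictions are stable (Assumption 1).*
2. *$\sqrt n(\hat\theta^+-\bar\theta)\to0$ in probability.*
3. *$\sqrt n(\hat\theta^+_1-\hat\theta^+_2)\to0$ in probability.*

Any asymptotically linear expansion in the data implies the third statement. Assumption 1 is therefore necessary for asymptotic linearity, whatever the influence function.

**Theorem 3** (Agreement on the observed data suffices). *Fix $K\ge3$, $\alpha\in(0,1)$ and $c,\eta>0$. There are $R$, $\varepsilon>0$ and $n_0$, depending only on $(K,\alpha,c,\eta)$, with the following property. For all $N\ge n\ge n_0$, and every distribution and learner with labels and predictions in $[0,1]$,*

$$\mathbb P\Big(\max_{r\le R}\hat\theta^+_r-\min_{r\le R}\hat\theta^+_r\le\frac{\varepsilon}{\sqrt n},\quad\hat\sigma_\Delta\ge c,\quad\theta^*\notin\mathcal C^+_\alpha\Big)\le\alpha+\eta,$$

*where $\hat\sigma_\Delta$ and $\mathcal C_\alpha^+$ come from the first run.*

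The observable condition $\hat\sigma_\Delta\ge c$ plays the role of the nonzero limiting variance in [16]. An analyst who reports the interval only when both conditions hold makes a false report with probability at most $\alpha+\eta$. If the predictions are stable, then by Theorem 2 the runs agree with probability tending to one.

The proof has four steps.

1. We exchange points between the first fold and two *different* folds. Agreement of the resulting estimates forces the model to respond additively to its training points. This use of second differences is borrowed from linearity testing [4].
2. We make both exchanges with the *same* fold. Agreement now forces the effect of one point on the prediction at another to be antisymmetric.
3. Antisymmetry identifies a bounded change in a prediction with a sum of many i.i.d. terms. Such a sum is bounded only if it is negligible, just as a bounded infinitely divisible law is a point mass. Hence the models agree.
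4. Once the models agree, a held-out sum of residuals is Gaussian both given the remaining data and given the whole unordered sample. Comparing the two laws bounds the miscoverage. The underlying Gaussian factorization is familiar from data carving [10].

## 5 Inference for general M-estimation

Let $\theta^*\in\mathbb R^d$ satisfy $\mathbb E[\nabla\ell_{\theta^*}(X,Y)]=0$. The cross-prediction gradient $\nabla L^+(\theta)$ of [16] is the estimator of Section 2 with $Y$ replaced by $\nabla\ell_\theta(X,Y)$ and $f^{(j)}(x)$ replaced by $\nabla\ell_\theta(x,f^{(j)}(x))$. Let $\hat\Sigma_{\Delta,\theta}$ and $\hat\Sigma_\theta$ be the corresponding empirical covariance matrices from the first run, and put $\hat V_\theta=\hat\Sigma_{\Delta,\theta}+\frac nN\hat\Sigma_\theta$.

We say that $\theta$ is *reproducibly rejected* if

$$\max_{r,r'\le R}|\nabla L_r^+(\theta)-\nabla L_{r'}^+(\theta)|_\infty\le\frac\varepsilon{\sqrt n},\qquad\hat\Sigma_{\Delta,\theta}\succeq c^2I,\qquad n\,|\hat V_\theta^{-1/2}\nabla L_1^+(\theta)|^2\ge\chi^2_{d,1-\alpha}.$$

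**Theorem 4** (General M-estimation). *Fix $K\ge3$, $d$, $\alpha$, $c$ and $\eta$, and suppose that $|\nabla\ell_{\theta^*}|_\infty\le M$. There are $R$, $\varepsilon>0$ and $n_0$, depending only on these six constants, such that for all $N\ge n\ge n_0$ and every distribution and learner,*

$$\mathbb P(\theta^*\text{ is reproducibly rejected})\le\alpha+\eta.$$

### 5.1 Example: quantile estimation

For the $q$-quantile of a continuous outcome, $\nabla\ell_\theta(y)=\mathbf 1\{y\le\theta\}-q$. This is bounded whatever the range of the labels and predictions. The check is that the debiased empirical distribution functions of the runs agree at $\theta$.

### 5.2 Example: generalized linear models

Here $\nabla\ell_\theta(x,y)=(\mu(x^\top\theta)-y)x$, where $\mu$ is the mean function. Theorem 4 applies when features, labels, predictions and $\theta^*$ are bounded. The difference $\nabla L_r^+(\theta)-\nabla L^+_{r'}(\theta)$ does not depend on $\theta$, so one check serves the whole confidence set.

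## 6 Evaluating the conditions

**Boundedness is needed in Theorem 2.** Let $X$ be uniform on $\{\pm1\}^2$, and let the learner trained on $S$ return

$$f(x)=n^{-1/2}\sum_{l\in S}(x_1X_{l,2}-x_2X_{l,1}).$$

The predictions on the labeled data sum to zero by antisymmetry, and the average of the $K$ models does not depend on the folds. All runs therefore coincide, although $\delta^2=2(1-1/K)$. This example also shows that the term $\delta^2/N$ in Theorem 1 cannot be dropped.

**Theorem 3 does not follow from Theorem 2.** Let $X$ be uniform on $[0,1]$. Let the learner return $f(x)=x$ if some training feature is below $1/n$, and $f=0$ otherwise. Assumption 1 fails, yet all runs coincide with probability at least $(1-1/n)^n\to1/e$.

**Many folds require many runs.** The next example uses the mechanism identified by Du et al. [6], in which a lucky candidate model wins in every fold.

**Proposition 1.** *For all $\alpha,\eta\in(0,1)$ there are $a>0$, $K_0$, a distribution, and a learner with predictions in $\{0,1\}$ such that the following holds. If $K\ge K_0$, $R\le e^{aK}$, and $N=n$ is large enough, then with probability at least $1-\eta$ all $R$ estimates coincide, $\hat\sigma_\Delta\ge1/3$, and $\theta^*\notin\mathcal C_\alpha^+$.*

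Our proofs of Theorems 2–4 use a third fold, and we do not settle the case $K=2$.

## A Proofs

### A.1 Proof of Theorem 1 (split variance)

We first evaluate the constant.

**Lemma 1.** *If $K,h\ge10$, then $\kappa=(n-1)/(h-1)$.*

*Proof.* Write $s=r+2$ with $0\le r\le m-1$, and put

$$x_l=\frac{h-1}{m-l},\qquad a_r=\prod_{l=1}^r(1+x_l),\qquad b_r=\prod_{l=1}^r(1-x_l^2)_+ .$$

A given marked index is alone in its fold with probability $\frac m{(n-1)a_r}$. Given this, a second one is alone with probability $\prod_{l\le r}(1-x_l)_+=b_r/a_r$. Hence

$$\frac{\mathbb E[\nu_s^2]}{(\mathbb E\nu_s)^2}=\frac{n-1}m\cdot\frac{a_r+(r+1)b_r}{r+2}.$$

At $r=0$ the last factor is $1$, which gives $\mathbb E[\nu_2^2]/\operatorname{Var}(\nu_2)=(n-1)/(h-1)$. It suffices to show that $a_r+(r+1)b_r-(r+2)$ is nondecreasing in $r$. Since $x_l$ increases with $l$, its increment is

$$x_ra_{r-1}+r(b_r-b_{r-1})+(b_r-1)\ge x_r(a_{r-1}-2rx_r).$$

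Telescoping gives $a_{r-1}=\prod_{j=1}^{h-1}\frac{m-1+j}{m-r+j}$, so

$$\frac{rx_r}{a_{r-1}}\le\frac{m-r+1}{m-r}\cdot\frac{r(h-1)}m\Big(1-\frac{r-1}n\Big)^{h-2}.$$

If $m-r\le24$, then $1-(r-1)/n\le(h+25)/n\le0.35$, and the right side is at most $2(h-1)0.35^{h-2}<1/2$. Otherwise, with $u=r/(n+1)$, it is at most

$$1.04\cdot\frac nm\Big(1+\frac1n\Big)^{h-1}(h-1)u(1-u)^{h-2}\le1.04\cdot\frac{10}9\,e^{1/10}\Big(\frac89\Big)^8<\frac12 .$$

In both cases the increment is nonnegative. ∎

We now prove the theorem. Let $e_j$ be $f^{(j)}-\bar f$, centered to have mean zero over $X$. Then $\hat\theta^+-\bar\theta=\rho'-\rho$, where

$$\rho=\frac1n\sum_j\sum_{i\in I_j}e_j(X_i),\qquad\rho'=\frac1{KN}\sum_j\sum_{i=1}^Ne_j(\tilde X_i).$$

Both terms have conditional mean zero given any single observation, so both are uncorrelated with $\bar\theta$. This proves the equality in the theorem. The lower bound holds because $\bar\theta$ is a function of the data.

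Given the labeled data and the randomness of all runs, $\rho'$ has mean zero. Also $\mathbb E[\rho'^2]\le\delta^2/N$. Writing $Z=(Z_1,\dots,Z_n)$, we obtain

$$\mathbb E(\hat\theta^+-\bar\theta)^2\le\mathbb E[\rho^2]+\delta^2/N,\qquad v\ge\mathbb E[\rho^2]-\mathbb E\big[\mathbb E[\rho\mid Z]^2\big].$$

It remains to prove

$$\mathbb E\big[\mathbb E[\rho\mid Z]^2\big]\le(1-1/\kappa)\,\mathbb E[\rho^2].\tag{1}$$

Averaging over seeds and shuffles preserves the left side and can only reduce the right side. We may therefore assume that the learner is deterministic and symmetric.

The Hoeffding decomposition [7] gives $e_j(x)=\sum_{\emptyset\ne A\subseteq[n]\setminus I_j}e(x;Z_A)$. The kernels do not depend on $j$ and have mean zero in each argument, including $x$. Hence

$$n\rho=\sum_{2\le|W|\le m+1}\rho_W,\qquad\rho_W=\sum_{i\in W}\mathbf 1_{i,W}\,e_{i,W},\qquad e_{i,W}=e(X_i;Z_{W\setminus i}),$$

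where $\mathbf 1_{i,W}$ indicates that $i$ is the only member of $W$ in its fold. The terms $\rho_W$ are orthogonal, and so are the terms $\mathbb E[\rho_W\mid Z]$.

Let $s=|W|$, $p_1=\mathbb E[\mathbf 1_{i,W}]$, and $p_2=\mathbb E[\mathbf 1_{i,W}\mathbf 1_{i',W}]\le p_1$ for $i\ne i'$. By Cauchy–Schwarz,

$$\mathbb E[\rho_W^2\mid Z]=(p_1-p_2)\sum_ie_{i,W}^2+p_2\Big(\sum_ie_{i,W}\Big)^2\ge\frac{\mathbb E[\nu_s^2]}{s^2}\Big(\sum_ie_{i,W}\Big)^2=\frac{\mathbb E[\nu_s^2]}{(\mathbb E\nu_s)^2}\,\mathbb E[\rho_W\mid Z]^2 .$$

Summing over $W$ gives (1).

For sharpness, let $s$ attain the maximum defining $\kappa$ and let $X$ be a uniform sign. Let the learner trained on $S$ return $f(x)=x\sum_{A\subseteq S,\,|A|=s-1}\prod_{a\in A}X_a$. Then $e_{i,W}$ does not depend on $i$, so (1) is an equality. Now let $N\to\infty$. ∎

### A.2 Proof of Theorem 2 (the two kinds of stability)

The lemmas below are localized to an event, so that they also serve for Theorem 3.

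For every $I\subset[n]$ of size $h$, let $f_I$ be a model trained on the points outside $I$, with its own seed. We count the shuffle as part of the seed. Juxtaposition of sets denotes their union, and $Pg$ denotes the mean of $g$ over a fresh observation. Put

$$\mathbb S_J(g)=\frac1{\sqrt n}\sum_{i\in J}\big(g(Z_i)-Pg\big),\qquad\mathbb U(g)=\frac{\sqrt n}N\sum_{i=1}^N\big(g(\tilde X_i)-Pg\big).$$

With $y(Z)=Y$, the scaled error $\sqrt n(\hat\theta^+-\theta^*)$ for a partition $\Pi$ is

$$T_\Pi=\mathbb S_{[n]}(y)+\sum_{j=1}^K\psi(I_j),\qquad\psi(I)=\tfrac1K\mathbb U(f_I)-\mathbb S_I(f_I).$$

Call an event or statistic *symmetric* if it depends only on the two datasets and is invariant under permutations of the labeled points. For symmetric events $G=G_n$, write $V_n=o_G(1)$ if $V_n\mathbf 1_G\to0$ in probability. In Lemmas 3, 4 and 6 we assume that, for some symmetric statistics $\tau_n$,

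$$T_\Pi-\tau_n=o_G(1).\tag{2}$$

By exchangeability, (2) holds for a random partition if and only if it holds for every deterministic sequence of partitions. The conclusions below hold along every sequence of index sets. They therefore hold uniformly, and also for independently drawn random sets. Set $k=\lfloor h/4\rfloor$.

**Lemma 2** (Held-out sums). *Let $g$ be a uniformly bounded random function and $D$ a random variable, with $(g,D)$ independent of $(Z_i)_{i\in J}$.*

*(a) If $\|g\|=o_G(1)$, then $\mathbb S_J(g)=o_G(1)$. The same holds for $\mathbb U(g)$ if $g$ is independent of the unlabeled data.*

*(b) If $|J|\ge k$ and $D+\mathbb S_J(g)=o_G(1)$, then $\|g\|=o_G(1)$.*

*Proof.* For (a), the conditional Chebyshev inequality gives

$$\mathbb P(G,|\mathbb S_J(g)|>t)\le\mathbb P(G,\|g\|>u)+u^2/t^2,$$

and likewise for $\mathbb U$ since $N\ge n$. Let $n\to\infty$ and then $u\to0$. For (b), the conditional Berry–Esseen bound gives

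$$\mathbb P(G,\|g\|>u)\le\mathbb P(G,|D+\mathbb S_J(g)|>t)+O\big((t+n^{-1/2})/u\big).$$

Let $n\to\infty$ and then $t\to0$. ∎

**Lemma 3** (Additivity). *Let $A,A',B,B',C$ be disjoint, with $|A|=|A'|$, $|B|=|B'|$, $|CAB|=h$ and $|C|\ge k$. Then*

$$g:=f_{CAB}-f_{CA'B}-f_{CAB'}+f_{CA'B'}\quad\text{satisfies}\quad\|g\|=o_G(1).$$

*Proof.* Take a partition with $I_1=CAB$, $A'\subset I_2$ and $B'\subset I_3$. Exchange $A$ with $A'$, or $B$ with $B'$, or both, to obtain four partitions in all. By (2), the alternating sum of their $T_\Pi$ is $o_G(1)$.

Every fold other than the first is affected by at most one exchange, so its contributions cancel. What remains is

$$\Delta(C):=\psi(CAB)-\psi(CA'B)-\psi(CAB')+\psi(CA'B').$$

None of these four models is trained on $C$. Thus $\Delta(C)=D-\mathbb S_C(g)$, with $(g,D)$ independent of $(Z_i)_{i\in C}$. Apply Lemma 2(b). ∎

From now on, fix disjoint sets $A,A',B,B'$ of size $k$ and a further disjoint set $C_0$ of size $h-3k$. For a set $E$ of size $h-k$ disjoint from $BB'$, put $g_B^E=f_{EB}-f_{EB'}$, and define $g_A^E$ analogously.

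Lemma 3, applied to the sets $E\setminus E'$, $E'\setminus E$, $B$, $B'$ and $E\cap E'$, gives

$$\|g_B^E-g_B^{E'}\|=o_G(1)\tag{3}$$

whenever $|E\cap E'|\ge k$. Passing through a set that contains $k$ points of each extends (3) to all $E,E'$. The same holds for $g_A^E$. Put $g_B=g_B^{C_0AA'}$ and $g_A=g_A^{C_0BB'}$.

**Lemma 4** (Antisymmetry). *The variable $\Gamma=(\mathbb S_A-\mathbb S_{A'})(g_B)+(\mathbb S_B-\mathbb S_{B'})(g_A)$ satisfies $\mathbb E[\Gamma^2\mathbf 1_G]\to0$.*

*Proof.* Take a partition with $I_1=C_1AB$ and $I_2=C_2A'B'$, and make the same two exchanges. Now (2) gives $\Delta(C_1)+\Delta(C_2)=o_G(1)$. For $C\in\{C_1,C_2\}$, with $g$ as in Lemma 3,

$$\Delta(C)=\tfrac1K\mathbb U(g)-\mathbb S_C(g)-\mathbb S_A(g_B^{CA})+\mathbb S_{A'}(g_B^{CA'})-\mathbb S_B(g_A^{CB})+\mathbb S_{B'}(g_A^{CB'}).$$

The first two terms are $o_G(1)$ by Lemmas 3 and 2(a). The function $g_B^{CA}-g_B$ is independent of $(Z_i)_{i\in A}$, so (3) and Lemma 2(a) let us replace $g_B^{CA}$ by $g_B$ in the third term. The last three terms are treated in the same way. Hence $\Delta(C)=-\Gamma+o_G(1)$, and so $\Gamma=o_G(1)$.

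Each of the two terms of $\Gamma$ is, conditionally, $n^{-1/2}$ times a sum of $k$ independent centered variables bounded by $2$. Thus $\mathbb E[\Gamma^4]$ is bounded, and the claim follows. ∎

**Lemma 5** (Long sums are unbounded). *For each $u>0$ there is $p(u)>0$ such that the following holds for all large $k$. If $x_1,\dots,x_k$ are i.i.d. and symmetric, with $|x_l|\le2$ and $k\operatorname{Var}(x_1)\ge u$, then $\mathbb P(\sum_lx_l>4)\ge p(u)$.*

*Proof.* Fix an integer $J>64/u$, and split the terms into $J$ groups of size at least $k/(2J)$. A group sum $V$ has variance $w\ge u/(2J)$, and $\mathbb E[V^4]\le3w^2+4w$. By symmetry and the Paley–Zygmund inequality,

$$\mathbb P\big(V\ge\sqrt{w/2}\big)\ge\frac{1}{8(3+8J/u)}.$$

If this event occurs in all $J$ independent groups, the total is at least $\sqrt{Ju}/2>4$. ∎

**Lemma 6** (The models agree). *For all sets $I,I'$ of size $h$, $\|f_I-f_{I'}\|=o_G(1)$.*

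*Proof.* Enumerate $A,A',B,B'$ as $(a_i),(a_i'),(b_l),(b_l')$. For sign vectors $\xi,\zeta\in\{\pm1\}^k$, interchange $a_i$ with $a_i'$ when $\xi_i=-1$, and $b_l$ with $b_l'$ when $\zeta_l=-1$. The unions $AA'$ and $BB'$ are unchanged. Hence the new version of $g_A$ depends only on $\xi$, and that of $g_B$ only on $\zeta$. The new version of $\Gamma$ satisfies

$$\sqrt n\,\Gamma_{\xi,\zeta}=\sum_i\xi_iu_i(\zeta)+\sum_l\zeta_lw_l(\xi),$$

where

$$u_i(\zeta)=g_{B,\zeta}(X_{a_i})-g_{B,\zeta}(X_{a_i'}),\qquad w_l(\xi)=g_{A,\xi}(X_{b_l})-g_{A,\xi}(X_{b_l'})$$

lie in $[-2,2]$. By exchangeability, $(\Gamma_{\xi,\zeta},\mathbf 1_G)$ has the law of $(\Gamma,\mathbf 1_G)$.

Let $\mathbb E_\xi$ and $\mathbb E_\zeta$ denote averages over uniform signs. Put

$$x_{il}=\mathbb E_\xi[\xi_iw_l(\xi)],\qquad W_i(\zeta)=\sum_l\zeta_lx_{il}.$$

Then $\mathbb E_\xi[\xi_i\sqrt n\,\Gamma_{\xi,\zeta}]=u_i(\zeta)+W_i(\zeta)$. Bessel's inequality and Lemma 4 give, for every $\zeta$,

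$$\mathbb E\Big[\mathbf 1_G\,\frac1k\sum_i\big(u_i(\zeta)+W_i(\zeta)\big)^2\Big]\le\frac nk\,\mathbb E[\Gamma^2\mathbf 1_G]\to0.\tag{4}$$

Bessel's inequality also gives $\sum_ix_{il}^2\le4$ for each $l$. Let $\mathcal F$ be generated by the seeds and the labeled points outside $BB'$. All functions $g_{A,\xi}$ are $\mathcal F$-measurable. So, given $\mathcal F$, the columns $(x_{il})_{i\le k}$ are i.i.d. and symmetric.

Fix a smooth $\phi:\mathbb R\to[0,1]$ that is $0$ on $[-3,3]$ and $1$ outside $[-4,4]$. Put

$$F=\frac1k\sum_i\mathbb E_\zeta\,\phi(W_i(\zeta)).$$

Since $|u_i|\le2$, we have $\phi(W_i)\le(u_i+W_i)^2$. Thus $F=o_G(1)$ by (4).

Setting column $l$ to zero changes $\mathbb E_\zeta\phi(W_i)$ by at most $\frac12\sup|\phi''|\,x_{il}^2$, because the linear Taylor term averages to zero over $\zeta_l$. Summing over $i$, we see that replacing one column changes $F$ by $O(1/k)$. The Efron–Stein inequality [7] gives $\operatorname{Var}(F\mid\mathcal F)=O(1/k)$. Consequently $\mathbb E[F\mid\mathcal F]=o_G(1)$.

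Now write $W_i$ and $u_i$ for the values at $\zeta=(1,\dots,1)$. The conditional law of $W_i(\zeta)$ does not depend on $\zeta$. So Lemma 5 gives, for each $u>0$,

$$\frac1k\,\#\big\{i:\mathbb E[W_i^2\mid\mathcal F]\ge u\big\}\le\frac{\mathbb E[F\mid\mathcal F]}{p(u)}=o_G(1).$$

Hence $F'=k^{-1}\sum_i\min(W_i^2,4)$ satisfies $\mathbb E[F'\mid\mathcal F]=o_G(1)$. Since

$$\mathbb P(G,F'>t)\le\mathbb P(G,\mathbb E[F'\mid\mathcal F]>u)+u/t,$$

we also have $F'=o_G(1)$.

The bound $|u_i|\le\min(|W_i|,2)+|u_i+W_i|$ and (4) now give $k^{-1}\sum_iu_i^2=o_G(1)$. Given $g_B$, the $u_i$ are bounded and i.i.d. with second moment $2\|g_B\|^2$. Therefore $\|g_B\|=o_G(1)$.

By exchangeability, this proves the lemma whenever $|I\setminus I'|=k$. Any two sets are joined by at most $h/k+2$ such steps. Indeed, exchange $k$ indices at a time until fewer than $k$ differ, and then pass through a set made of $h-k$ common indices and $k$ indices outside both sets. The triangle inequality finishes the proof. ∎

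We can now prove Theorem 2, taking $G$ to be the whole sample space. We have

$$\sqrt n(\hat\theta^+-\bar\theta)=\sum_j\big(\tfrac1K\mathbb U-\mathbb S_{I_j}\big)(f^{(j)}-\bar f),$$

so statement 1 implies statement 2 by Lemma 2(a). Statement 2 clearly implies statement 3.

Assume statement 3, and let $\tau_n$ be the smallest conditional median of $T_\Pi$ given the data. If $T,T'$ are the scaled errors of two runs, then $\mathbb P(|T-\tau_n|>t)\le2\,\mathbb P(|T-T'|>t)$. Thus (2) holds. Lemma 6 and boundedness give $\mathbb E\|f^{(1)}-f^{(2)}\|^2\to0$.

Let $f,f'$ be trained on independent samples of size $m$. Pass from one sample to the other by replacing $h$ points at a time. Each of the $K-1$ consecutive pairs of models has the law of $(f^{(1)},f^{(2)})$. Therefore

$$2\delta^2=\mathbb E\|f-f'\|^2\le(K-1)^2\,\mathbb E\|f^{(1)}-f^{(2)}\|^2\to0.\qquad∎$$

### A.3 Proof of Theorems 3 and 4 (agreement on the observed data)

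We let labels and predictions take values in $[0,1]^d$. No step restricts what information about a training point the learner may use. Theorem 4 therefore follows by treating the shifted and rescaled gradients as labels and predictions, and Theorem 3 is the case $d=1$.

Let $T$ be the scaled error of the first run, and let $\hat\Lambda=\frac nN\hat\Sigma$. Put

$$\mathcal M=\big\{\hat\Sigma_\Delta\succeq c^2I,\ \ |(\hat\Sigma_\Delta+\hat\Lambda)^{-1/2}T|^2\ge\chi^2_{d,1-\alpha}\big\},$$

and let $\mathcal R$ be the event that the runs agree within $\varepsilon/\sqrt n$ in every coordinate. If the theorem failed, there would be a sequence of problems with $n,R\to\infty$, $\varepsilon\to0$ and $\mathbb P(\mathcal R\cap\mathcal M)>\alpha+\eta$. We show that the limit superior is at most $\alpha$ along every such sequence.

**Passing to a symmetric event.** Let $\tau_n$ be the coordinatewise smallest conditional median of $T$ given the data, and put

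$$G=\big\{\mathbb P(|T-\tau_n|_\infty>\varepsilon\mid\text{data})\le R^{-1/2}\big\}.$$

Except with probability $d\,2^{1-R}$, each coordinate of $\tau_n$ lies between the smallest and largest values among the runs. In that case $\mathcal R$ forces all runs to lie within $\varepsilon$ of $\tau_n$. Hence

$$\mathbb P(\mathcal R\setminus G)\le d\,2^{1-R}+e^{-\sqrt R}\to0.$$

It remains to bound $\mathbb P(G\cap\mathcal M)$, for which we may fix the partition of the first run. Condition (2) holds, so Lemma 6 applies in each coordinate.

**Holding out a random set.** For $i\in I_j$, let $r_i=Y_i-f_{I_j}(X_i)-P(y-f_{I_j})$. Draw a set $C$ by including each index independently with probability $\gamma=1/(4K)$. Put

$$L=\frac1{\sqrt n}\sum_{i=1}^nr_i,\qquad H=\frac1{\sqrt n}\sum_{i\in C}r_i,\qquad U=T-L=\frac1K\sum_j\mathbb U(f_{I_j}).$$

The triangle inequality over folds gives $\mathbb E|L|^2\le Kd$.

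With probability tending to one, $|C|\le h/2$. Split $[n]\setminus C$ into sets $J_1,\dots,J_{3K}$ of size at most $h/2$, and choose sets $I_a'\supset CJ_a$ of size $h$. With $f_*=f_{I_1'}$, define

$$H_*=\mathbb S_C(y-f_*),\qquad D_*=\sum_a\mathbb S_{J_a}(y-f_{I_a'}),\qquad U_*=\mathbb U(f_*),$$

$$\Sigma_*=\operatorname{Var}(Y-f_*(X)\mid f_*),\qquad\Lambda_*=\tfrac nN\operatorname{Var}(f_*(X)\mid f_*).$$

Apply Lemmas 6 and 2(a) on each of the finitely many sets $C\cap I_j$ and $J_a\cap I_j$, and on the unlabeled data. For the covariances, use Lemma 6 and the conditional law of large numbers. This gives

$$(L,H,U,\hat\Sigma_\Delta,\hat\Lambda)=(D_*+H_*,H_*,U_*,\Sigma_*,\Lambda_*)+o_G(1).\tag{5}$$

We use three normal approximations.

- **(i)** Given all data and seeds, $H$ is approximately $\mathcal N(\gamma L,\gamma(1-\gamma)\hat\Sigma_\Delta)$. This uses $n^{-1}\sum_ir_ir_i^\top=\hat\Sigma_\Delta+o_P(1)$.
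- **(ii)** Given $C$, the seeds, and all data except $(Z_i)_{i\in C}$, the variable $H_*$ is approximately $\mathcal N(0,\gamma\Sigma_*)$. This conditioning fixes $D_*,U_*,\Sigma_*,\Lambda_*$.
- **(iii)** Given $f_*$, the variable $U_*$ is approximately $\mathcal N(0,\Lambda_*)$.

Each concerns a sum of conditionally independent terms of size $O(n^{-1/2})$ with bounded total covariance. By Lindeberg's theorem, the approximation errors tend to zero in probability, uniformly over any bounded and uniformly equicontinuous family of test functions.

**Comparing the two conditional laws.** Let $p_\Sigma$ be the $\mathcal N(0,\Sigma)$ density. Factoring the joint density of a Gaussian sum and one of its summands in two ways gives

$$p_\Sigma(l)\,p_{\gamma(1-\gamma)\Sigma}(x-\gamma l)=p_{\gamma\Sigma}(x)\,p_{(1-\gamma)\Sigma}(l-x).\tag{6}$$

Fix $t>0$, and choose continuous functions with values in $[0,1]$ as follows.

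- $\omega(x)$ has compact support and equals $1$ for $|x|\le t$.
- $\beta(\Sigma)$ equals $1$ when $\Sigma\succeq c^2I$, and $0$ when $\lambda_{\min}(\Sigma)\le c^2/2$.
- $\vartheta$ equals $1$ on $[\chi^2_{d,1-\alpha},\infty)$, and $0$ below $\chi^2_{d,1-\alpha}-1/t$.

Define

$$\Psi(z,\Sigma,\Lambda)=\beta(\Sigma)\,\vartheta\big(|(\Sigma+\Lambda)^{-1/2}z|^2\big),\qquad\Phi(l,x,u,\Sigma,\Lambda)=\Psi(l+u,\Sigma,\Lambda)\,\omega(x)\frac{p_\Sigma(l)}{p_{\gamma\Sigma}(x)},$$

both taken to be zero when $\beta(\Sigma)=0$. All our covariance matrices have entries bounded by $1$. On that domain, $\Psi$ and $\Phi$ are nonnegative, bounded and uniformly continuous.

By (i) and (6),

$$\begin{aligned}\mathbb E\big[\mathbf 1_G\Phi(L,H,U,\hat\Sigma_\Delta,\hat\Lambda)\big]&=\mathbb E\Big[\mathbf 1_G\Psi(T,\hat\Sigma_\Delta,\hat\Lambda)\int\omega(x)\,p_{(1-\gamma)\hat\Sigma_\Delta}(L-x)\,dx\Big]+o(1)\\&\ge\mathbb P(G\cap\mathcal M)-\frac{(K+1)d}{t^2}+o(1).\end{aligned}$$

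The inequality holds because $\Psi=1$ on $\mathcal M$ and, by Markov's inequality, the integral is at least $1-(|L|^2+d)/t^2$.

For an upper bound, use (5), drop $\mathbf 1_G$, and then apply (ii) and (iii):

$$\begin{aligned}\mathbb E\big[\mathbf 1_G\Phi(L,H,U,\hat\Sigma_\Delta,\hat\Lambda)\big]&\le\mathbb E\big[\Phi(D_*+H_*,H_*,U_*,\Sigma_*,\Lambda_*)\big]+o(1)\\&\le\mathbb E\int\Psi(l+U_*,\Sigma_*,\Lambda_*)\,p_{\Sigma_*}(l)\,dl+o(1)\\&\le\mathbb P\big(\chi^2_d\ge\chi^2_{d,1-\alpha}-1/t\big)+o(1).\end{aligned}$$

In the second line, the density in (ii) cancels the denominator of $\Phi$. We then use $\omega\le1$ and substitute $l=D_*+x$.

Combining the two bounds and letting $t\to\infty$ gives $\limsup\mathbb P(G\cap\mathcal M)\le\alpha$. ∎

### A.4 Proof of Proposition 1 (many folds)

Let $Y=0$, and let $X$ be uniform on $\{0,1\}^M$. The learner returns the coordinate function with the largest training sum, breaking ties by index. For independent standard normals $\xi_1,\dots,\xi_M,\xi'$, choose $M$ such that

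$$\mathbb P\big(\max_a\xi_a-\xi'>\sqrt2\,z_{1-\alpha/2}\big)>1-\eta/4.$$

Choose $t>0$ such that, for large $n$, the two largest full-sample sums differ by more than $t\sqrt n$ with probability above $1-\eta/4$.

Given such data, a particular rival can catch the leader on a training set only if their difference on the held-out fold exceeds its mean by at least $t\sqrt n/2$. By Hoeffding's inequality for sampling without replacement, this has probability at most $e^{-t^2K/8}$. Thus all $RK$ fits return the leader, except with probability $RKMe^{-t^2K/8}$. This is below $\eta/4$ if $R\le e^{t^2K/16}$ and $K$ is large.

When all fits return the leader, every estimate equals its unlabeled mean minus its labeled mean. For this coordinate, both empirical standard deviations tend to $1/2$. The studentized difference of means converges in distribution to $(\xi'-\max_a\xi_a)/\sqrt2$. A union bound completes the proof. ∎
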